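\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tmu}{\widetilde{\mu}}

\title{Deterministic Truthful Bandit Mechanisms with Instance-Dependent $\Delta$-Regret for Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sponsored search auction with unknown click through rates, the $\Delta$-regret counts only welfare losses of size at least $\Delta$. Padmanabhan et al.\ gave a deterministic mechanism, truthful for every click realization, with $\Delta$-regret about $8K\Delta^{-2}\log T$ for $K$ agents and $T$ rounds. It explores every agent to resolution $\Delta$. We give a mechanism with the same incentive properties that, after a short pilot, explores an agent according to its distance from the \emph{second best} agent. When the remaining agents are separated from the best two, the coefficient of $\log T$ falls from order $K/\Delta^2$ to order $K+1/\Delta^2$. We also prove a Lai--Robbins bound for truthful mechanisms, in which the second best welfare takes the place of the best. Among mechanisms whose ordinary regret is sublinear, it identifies the optimal exploration constant of every agent outside the top three that contributes to the $\Delta$-regret. It also identifies the optimal worst case constant for large $K$. Two further lower bounds show that the additive terms in our guarantee cannot be dropped. Finally, we extend the mechanism to multiple slots.
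\end{abstract}

\section{Introduction}

A search engine that sells a slot by the click faces two unknowns for each advertiser $i$. The click through rate (CTR) $\mu_i$ must be learnt by displaying the ad, and the valuation $\theta_i$ must be elicited through a bid. The engine would like to display the ad with the largest welfare $W_i=\mu_i\theta_i$. A multi-armed bandit (MAB) mechanism does the learning and the elicitation together.

We consider deterministic mechanisms in which truthful bidding is dominant for every realization of the clicks. This requirement leads to regret of order $T^{2/3}$ \cite{BSS,DK}. Padmanabhan, Bhat, Prabuchandran, Shevade and Narahari \cite{PBPSN} proposed to ignore losses below a tolerance $\Delta$. Their main theorem is that the mechanism $\Delta$-UCB is truthful and, for valuations in $[0,1]$, has expected $\Delta$-regret at most
\begin{equation}\label{eq:old}
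8K\Delta^{-2}\log T+2 .
\end{equation}
$\Delta$-UCB displays every ad $8\Delta^{-2}\log T$ times, however poor it is. The lower bound in \cite{PBPSN} makes no use of incentives. For an ad far from the best it asks for only $O(\log T)$ displays, with no factor $\Delta^{-2}$. The two bounds therefore leave open how much exploration truthfulness requires.

We show that the answer is governed by the second best welfare $W_{(2)}$. The winner's price has to track $W_{(2)}$, so the mechanism must rule out that a losing agent is much better than the runner-up. It is harder to see that this much exploration suffices. A truthful price depends on what would have happened at lower bids, and a lower bid changes both the runner-up and the clicks that are observed. We handle this by verifying a lower bound on the \emph{third} ranked agent too. We prove that some cost of this kind is unavoidable.

\begin{tcolorbox}
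\textbf{The cost of uniform exploration: an example}\\
Take $K=1000$ agents with valuation $1$ and CTRs $0.5,\,0.4,\,0.2,\ldots,0.2$, and let $\Delta=0.001$. The $\Delta$-regret of $\Delta$-UCB is about $2.4\times10^9\log T$. That of our mechanism is at most $(4.3\times 10^6+o(1))\log T$ as $T\to\infty$. The $998$ poor ads contribute less than $4000$ to this coefficient.
\end{tcolorbox}

\subsection*{Contributions:}
Write $\Delta_i=W_{(1)}-W_i$ and $d_i=W_{(2)}-W_i$. The sums below are over agents with $\Delta_i\ge\Delta$.

\noindent(1) We propose $\Delta$-Verify, a deterministic mechanism that is truthful in the sense of \cite{PBPSN}. Its expected $\Delta$-regret is
\begin{equation}\label{eq:new}
O\Bigl(\sum_i\frac{\Delta_i\theta_i^2}{(d_i+\Delta)^2}\log T+\frac{\log T}{\Delta^2}+\frac{K\log(2K\log T)}{\Delta^2}\Bigr)
\end{equation}
(Theorems \ref{thm:truth} and \ref{thm:upper}).

\noindent(2) We prove that a truthful mechanism with subpolynomial $\Delta$-regret and sublinear ordinary regret must display each such agent at least
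\[
\frac{(1-o(1))\log T}{\kl\bigl(\mu_i,(W_{(2)}+\Delta)/\theta_i\bigr)}
\]
times in expectation. Without the condition on ordinary regret, the bound holds with $2\Delta$ in place of $\Delta$ (Theorem \ref{thm:lower}). $\Delta$-Verify comes arbitrarily close to the displayed constant for all these agents outside the top three. For large $K$ and small $\Delta$, the optimal worst case coefficient of $\log T$ in this class is asymptotic to $8K/(27\Delta^2)$ (Corollary \ref{cor:worst}).

\noindent(3) We show that the second term of \eqref{eq:new} cannot be dropped, and that the third cannot be reduced to $o(K/\Delta^2)$ (Theorems \ref{thm:third} and \ref{thm:pilot}).

\noindent(4) For $M$ slots we obtain a similar upper bound with $W_{(M+1)}$ in place of $W_{(2)}$. Even in the worst case, its coefficient of $\log T$ is $O(K/\Delta^2)$, compared with $8KM/\Delta^2$ in \cite{PBPSN} (Theorem \ref{thm:multi}).

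\section{Relevant Work}

Babaioff, Sharma and Slivkins \cite{BSS} and Devanur and Kakade \cite{DK} found the main obstacle for deterministic MAB mechanisms: payments must be computed from observed clicks. Our Lemma \ref{lem:price} is a round-by-round form of their observation. Kandasamy et al.\ \cite{KGJS} prove a related minimax bound for learning VCG prices, and Gatti et al.\ \cite{GLRT} treat multiple slots. Randomized mechanisms that are truthful in expectation over their own coins avoid the obstacle \cite{BKS,HS}. They are outside the class studied here.

The closest work is \cite{PBPSN}. To our knowledge, \eqref{eq:old} is the best published $\Delta$-regret bound for deterministic truthful mechanisms. Without incentives, Merlis and Mannor \cite{MM} study a family of criteria that includes $\Delta$-regret, under the name lenient regret. Their upper and lower bounds agree up to a constant factor and depend on the distance to the best arm. Table \ref{tab:compare} compares our results with \cite{PBPSN}.

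We use several known ideas. Reserving rounds for each agent, reassigning the unused ones and keeping confidence intervals nested are features of the rule NewCB of Babaioff, Kleinberg and Slivkins \cite{BKS}. Guessing with a short pilot and then verifying the guess appears in Karnin \cite{Karnin} and in Jin et al.\ \cite{JXXG}. Our confidence bounds are of KL-UCB type \cite{GC}. Our lower bounds use the change of measure method of Lai and Robbins \cite{LR}, in the form given by Garivier, M\'enard and Stoltz \cite{GMS}. What is new is a verification scheme whose prices can be computed from its own observations, and the application of change of measure to the prices.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
 & \cite{PBPSN} & This paper\\\hline\hline
Upper bound & $8K/\Delta^2$ & $\sum_i \Delta_i/\kl(\mu_i,\mu_{(2)}+\Delta-\eta)+\eta^{-2}$\\\hline
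Lower bound & $\sum_i\Delta_i/\kl(\mu_i,\mu_{(1)}+\Delta)$ & $\sum_i\Delta_i/\kl(\mu_i,\mu_{(2)}+2\Delta)$\\\hline
Lower bound, sublinear regret & as above & $\sum_i\Delta_i/\kl(\mu_i,\mu_{(2)}+\Delta)$\\\hline
Upper bound, $M$ slots & $8KM/\Delta^2$ & $O(K/\Delta^2)$ or less\\\hline
\end{tabular}
\caption{Coefficients of $\log T$ on instances with all valuations equal to $1$. The planner chooses $\eta\in(0,\Delta/2]$.}
\label{tab:compare}
\end{table}

\section{The Model: Single Slot Auctions}

We use the model of \cite{PBPSN}. There are $K$ agents and $T$ rounds, with $2\le K\le T$ and $T\ge3$. We take the known maximum valuation as the unit of money, so valuations $\theta_i$ and bids $b_i$ range over $[0,1]$. The tolerance satisfies $0<\Delta<1$. An \emph{instance} is a pair $(\theta,\mu)$.

A click realization is a table $\rho\in\{0,1\}^{K\times T}$. Under $\Prb_\mu$ its entries are independent, and $\rho_i(t)$ has mean $\mu_i$. Bids are submitted once. In round $t$ the mechanism displays an agent $I_t(b)$, observes $\rho_{I_t(b)}(t)$, and charges that agent $P_t(b)$ if there is a click. We call the sequence of displayed agents and observed clicks the \emph{history at $b$}. Both $I_t(b)$ and $P_t(b)$ are deterministic functions of $b$ and of the history before round $t$. Runs with different bids are always compared on the same table $\rho$.

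\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Symbol} & \textbf{Meaning}\\\hline
$W_{(1)}\ge W_{(2)}\ge\cdots$ & the welfares $W_i=\mu_i\theta_i$ in decreasing order\\\hline
$\Delta_i$, $d_i$ & $W_{(1)}-W_i$ and $W_{(2)}-W_i$\\\hline
$S_\Delta$ & the set of agents with $\Delta_i<\Delta$\\\hline
$N_i(b)$ & number of rounds with $I_t(b)=i$\\\hline
$\kl(p,q)$ & KL divergence between Bernoulli laws with means $p$ and $q$\\\hline
$D_i(w)$ & $\kl(\mu_i,w/\theta_i)$ if $w<\theta_i$, and $+\infty$ otherwise (used for $w>W_i$)\\\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

With the notation of Table \ref{tab:notation}, the expected $\Delta$-regret under truthful bidding is
\[
R_T=R_T(\theta,\mu)=\sum_{i\notin S_\Delta}\Delta_i\,\E_\mu[N_i(\theta)].
\]
The ordinary regret is the same sum over all agents. Note that $d_i\ge0$ for $i\notin S_\Delta$. Our bounds involve
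\[
H=\sum_{i\notin S_\Delta}\frac{\Delta_i\theta_i^2}{(d_i+\Delta)^2},
\qquad
\Lambda(z)=\sum_{i\notin S_\Delta}\frac{\Delta_i}{D_i(W_{(2)}+z)}\quad(z>0),
\]
where $1/\infty=0$. The function $1/D_i$ is continuous on $(W_i,\infty)$.

We will use the identity
\begin{equation}\label{eq:kl}
\kl(p,p+x)=\int_0^x\frac{y\,dy}{(p+y)(1-p-y)} .
\end{equation}
It gives Pinsker's inequality $\kl(p,q)\ge2(p-q)^2$, and also $\kl(\frac12,\frac12\pm x)\le3x^2$ for $0\le x\le\frac14$. We will also use the Chernoff--Hoeffding bound \cite{Hoeffding}: if $\bar X$ is the mean of $s$ independent Bernoulli($\mu$) variables, then $\Prb(\bar X\ge v)\le e^{-s\,\kl(v,\mu)}\le e^{-2s(v-\mu)^2}$ for $v\in[\mu,1]$, and symmetrically for the lower tail.

\section{The Mechanism: $\Delta$-Verify}

The mechanism has a parameter $\eta\in(0,\Delta/2]$. Set
\[
n=\lceil2\eta^{-2}\log(2K\log T)\rceil,\qquad m=\lceil16\eta^{-2}\log T\rceil,\qquad f=\log T+\log\min\{Km,T\}.
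\]
There are four phases. In Phase 1 each agent owns a block of $n$ consecutive rounds. In each of Phases 2 and 3 each agent owns a block of $m$ consecutive rounds. Phase 4 consists of the remaining rounds. The schedule is fixed in advance. If it is longer than $T$, the mechanism stops at round $T$, and for the analysis we extend $\rho$ to the end of Phase 3.

\paragraph{Ranking.} Let $\tmu_i$ be the empirical CTR of agent $i$ in Phase 1. Agents are ranked by the \emph{score} $b_i\tmu_i$, with ties broken by index. The first agent is the \emph{leader}. Put
\[
\beta(b)=(\text{second highest score})+\Delta-\eta .
\]
The \emph{witnesses} of agent $j$ are the two best ranked agents other than $j$ (one if $K=2$), together with $j$ itself if $j$ is in the top two. Thus the witnesses of $j$ include the top two and lie within the top three.

\paragraph{Confidence bounds.} Let $\bar X_{j,s}$ and $\bar Y_{j,s}$ be the means of $\rho_j(t)$ over the first $s$ rounds of $j$'s blocks in Phases 2 and 3, respectively. Set $L_j(0)=0$, $U_j(0)=1$, and
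\begin{align*}
L_j(s)&=\max\bigl\{L_j(s-1),\ \min\{q\in[0,1]: s\,\kl(\bar X_{j,s},q)\le f\}\bigr\},\\
U_j(s)&=\min\bigl\{U_j(s-1),\ \max\{q\in[0,1]: s\,\kl(\bar Y_{j,s},q)\le f\}\bigr\}.
\end{align*}
Agent $j$ is \emph{confirmed} if $L_j(m)>\tmu_j-\eta$. These quantities are defined from the whole table $\rho$, observed or not, and they do not depend on the bids. Lemma \ref{lem:obs} will show that Algorithm \ref{alg:main} never needs an unobserved entry.

\begin{algorithm}[ht]
\caption{$\Delta$-Verify for a single slot}\label{alg:main}
\begin{algorithmic}
\State \textbf{Phase 1 (pilot).} Display each agent throughout its block.
\State \textbf{Phase 2 (lower bounds).} Consider round $s+1$ of $j$'s block, $0\le s<m$. Agent $j$ is \emph{released} if it is not the leader, and either it is outside the top three or $L_j(s)>\tmu_j-\eta$. Display the leader if $j$ is released, and $j$ otherwise.
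\State \textbf{Phase 3 (upper bounds).} Consider round $s+1$ of $j$'s block, $0\le s<m$. Agent $j$ is \emph{released} if it is not the leader, all its witnesses are confirmed, and $b_jU_j(s)\le\beta(b)$. Display the leader if $j$ is released, and $j$ otherwise.
\State \textbf{Phase 4 (exploitation).} Every agent $j$ holds an \emph{ordinary ticket} of value $b_jU_j(m)$. Every confirmed agent $j$ in the top two also holds a \emph{bonus ticket} of value $b_j\tmu_j+\Delta-\eta$. Display the holder of the highest ticket, breaking ties by rank.
\State \textbf{Payments.} If $I_t(b)=i$, the price of a click is $P_t(b)=\inf\{x\in[0,b_i]:I_t(x,b_{-i})=i\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of $\Delta$-Verify}

The utility of agent $i$ in round $t$ is $(\theta_i-P_t(b))\rho_i(t)$ if $I_t(b)=i$, and zero otherwise.

\begin{definition}[\cite{PBPSN}]
A mechanism is \emph{dominant strategy incentive compatible} (DSIC) if, for all $i$, $\theta_i$, $b_{-i}$, $\rho$ and $t$, the bid $\theta_i$ maximizes the utility of agent $i$ in round $t$. It is \emph{individually rational} (IR) if that bid always gives nonnegative utility. We call a deterministic mechanism \emph{truthful} if it is DSIC and IR.
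\end{definition}

In the next three lemmas $\rho$ is arbitrary, and $b'=(x,b_{-i})$ with $0\le x\le b_i$.

\begin{lemma}\label{lem:release}
The following hold in Phases 2 and 3.
\begin{enumerate}
\item[(a)] A released agent stays released for the rest of its block.
\item[(b)] If $i$ is released in a round at $b$, then it is released in that round at $b'$.
\item[(c)] If $i$ is the leader at $b'$, then all release decisions are the same at $b$ and at $b'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $L_j$ is nondecreasing and $U_j$ is nonincreasing.

For (b), lowering a bid cannot improve the bidder's rank. This settles Phase 2. In Phase 3, agent $i$ is still not the leader at $b'$, and its witnesses at $b'$ are among its witnesses at $b$. Let $g$ be the second highest score among the other agents, with $g=0$ if $K=2$. At any bid $y\le b_i$, the second highest score overall is $\max\{y\tmu_i,g\}$. So the condition $yU_i(s)\le\beta(y,b_{-i})$ says that
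\[
y\,(U_i(s)-\tmu_i)\le\Delta-\eta\qquad\text{or}\qquad y\,U_i(s)\le g+\Delta-\eta .
\]
Both right hand sides are positive, so each inequality persists as $y$ decreases towards $0$.

In (c), the ranking and $\beta$ are the same at $b$ and $b'$. The leader's bid enters the release rules in no other way.
\end{proof}

\begin{lemma}\label{lem:mono}
If $I_t(b')=i$, then $I_t(b)=i$.
\end{lemma}
\begin{proof}
Phase 1 ignores the bids. In its own blocks of Phases 2 and 3, agent $i$ is displayed exactly when it is not released, so Lemma \ref{lem:release}(b) applies. In another agent's block, $i$ is displayed exactly when it is the leader and the owner is released, so Lemma \ref{lem:release}(c) applies. In Phase 4, passing from $b'$ to $b$ removes no ticket of $i$, lowers none of them, and does not worsen the rank of $i$. No other agent enters the top two, so the other agents gain no tickets. The tickets they keep have unchanged values.
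\end{proof}

\begin{lemma}\label{lem:obs}
Whether $I_t(b')=i$ is determined by $b$, $x$ and the history at $b$ before round $t$.
\end{lemma}
\begin{proof}
After Phase 1 the ranking is known for every bid profile. By Lemma \ref{lem:release}(a), the owner of a block is displayed in an initial segment of it. So its confidence bound is known up to the moment of release. At the end of Phase 2 we know which of the top three agents at $b$ are confirmed: each was either observed $m$ times or released because $L_j(s)>\tmu_j-\eta$. Hence all release decisions at $b$ can be made from the history.

Let $t$ lie in Phase 2 or 3. If the block belongs to another agent, then $I_t(b')=i$ exactly when $i$ is the leader at $b'$ and the owner is released at $b$, by Lemma \ref{lem:release}(c). Suppose the block belongs to $i$. If $i$ is released at $b$, it is released at $b'$. Otherwise all its earlier clicks in the block have been observed, and its witnesses at $b'$ lie in the top three at $b$. So its release rule at $b'$ can be evaluated.

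Let $t$ lie in Phase 4. The top two at $b'$ lie in the top three at $b$, so all bonus tickets at $b'$ are known. The ordinary ticket of an agent $j$ can be unknown only if $j$ was released in Phase 3 at $b$. We claim that at $b'$ such a ticket is no larger than some bonus ticket held by $j$ or by an agent ranked above $j$.

\emph{Case 1: $j\ne i$.} Let $o$ be the best ranked agent other than $i$. It is in the top two at both $b$ and $b'$. It is a witness of $j$ at $b$, and is therefore confirmed. So at $b'$ it holds a bonus ticket of value
\[
b_o\tmu_o+\Delta-\eta\ \ge\ \beta(b)\ \ge\ b_jU_j(m).
\]
Either $o=j$ or $o$ is ranked above $j$.

\emph{Case 2: $j=i$.} By Lemma \ref{lem:release}(b), agent $i$ is also released at $b'$. So the leader at $b'$ is confirmed, and its bonus ticket is at least $\beta(b')\ge xU_i(m)$.

By the claim, discarding the ordinary tickets of all agents released in Phase 3 at $b$ does not change the winner at $b'$. All remaining tickets are known.
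\end{proof}

\begin{theorem}\label{thm:truth}
$\Delta$-Verify uses only observed clicks, charges nonnegative prices, and is DSIC and IR.
\end{theorem}
\begin{proof}
Lemma \ref{lem:obs} with $x=b_i$ shows that the allocation is a function of the history. The same lemma for all $x\le b_i$ shows this for the price. Fix $i$, $b_{-i}$, $\rho$ and $t$. By Lemma \ref{lem:mono}, the set of bids with which $i$ wins round $t$ is upward closed. If it is empty, every bid gives utility zero. Otherwise let $p\geq 0$ be its infimum. Every winning bid gives utility $(\theta_i-p)\rho_i(t)$, and every losing bid gives zero. The truthful bid wins if $\theta_i>p$ and loses if $\theta_i<p$. It is therefore optimal and gives nonnegative utility.
\end{proof}

We turn to the $\Delta$-regret, and assume truthful bids from now on. For $0<\epsilon\le\eta/2$ define the events
\begin{align*}
F_\epsilon&=\{|\tmu_j-\mu_j|\le\epsilon\text{ for all }j\},\\
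G_1&=\{L_j(m)>\mu_j-\eta/2\text{ and }U_j(m)<\mu_j+\eta/2\text{ for all }j\},\\
G_2&=\{L_j(m)\le\mu_j\le U_j(m)\text{ for all }j\}.
\end{align*}

\begin{lemma}\label{lem:events}
We have $\Prb(F_\epsilon^c)\le2Ke^{-2n\epsilon^2}$ and $\Prb(G_1^c)\le2/T$. If Phase 4 is nonempty, then $\Prb(G_2^c)\le2/T$.
\end{lemma}
\begin{proof}
The first bound is Hoeffding's inequality with a union bound. By Pinsker's inequality, for $s\ge1$,
\begin{equation}\label{eq:width}
U_j(s)\le\bar Y_{j,s}+\sqrt{f/(2s)},\qquad L_j(s)\ge\bar X_{j,s}-\sqrt{f/(2s)}.
\end{equation}
As $f\le2\log T$, we have $\sqrt{f/(2m)}\le\eta/4$. So each of the $2K$ inequalities in $G_1$ fails with probability at most $e^{-m\eta^2/8}\le T^{-2}$, and $K\le T$.

If $U_j(m)<\mu_j$, then for some $s\le m$ we have $\bar Y_{j,s}<\mu_j$ and $s\,\kl(\bar Y_{j,s},\mu_j)>f$. For each $s$ this has probability at most $e^{-f}$. The same holds for $L_j$, so $\Prb(G_2^c)\le2Kme^{-f}$. If Phase 4 is nonempty, then $Km\le T$ and this equals $2/T$.
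\end{proof}

\begin{lemma}\label{lem:winner}
On $G_1\cap G_2$, the winner of Phase 4 is in $S_\Delta$. On $F_\epsilon\cap G_1$, every agent is confirmed, the leader has welfare at least $W_{(1)}-2\epsilon$, and the leader wins Phase 4.
\end{lemma}
\begin{proof}
On $G_1\cap G_2$, the ordinary ticket of $j$ lies in $[W_j,W_j+\Delta)$. If $j$ is confirmed, then $\tmu_j-\mu_j<\eta$. Hence $\theta_j\tmu_j<W_j+\eta$, and a bonus ticket of $j$ is also less than $W_j+\Delta$. The highest ticket is at least $W_{(1)}$, so its holder is in $S_\Delta$.

On $F_\epsilon\cap G_1$ we have $L_j(m)>\mu_j-\eta/2\ge\tmu_j-\eta$, so all agents are confirmed. Each score is within $\epsilon$ of the corresponding welfare, which gives the bound for the leader. Finally, $\theta_jU_j(m)\le\theta_j\tmu_j+\eta\le\theta_j\tmu_j+\Delta-\eta$. So no ticket exceeds the leader's bonus ticket.
\end{proof}

Put $h=(1+\sqrt f)^2$. Then $h\le6\log T$. For fixed $K$ and $\eta$, both $f/\log T$ and $h/\log T$ tend to $1$.

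\begin{lemma}\label{lem:count}
Let $s$ range over $0,\ldots,m-1$.
\begin{enumerate}
\item[(a)] For $\delta>0$, the expected number of $s$ with $U_j(s)\ge\mu_j+\delta$ is at most $1+h/(2\delta^2)$. The same bound holds for $L_j(s)\le\mu_j-\delta$.
\item[(b)] For $\mu_j<v<u<1$, the expected number of $s$ with $U_j(s)>u$ is at most $1+f/\kl(v,u)+1/(2(v-\mu_j)^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:width} and Hoeffding's inequality, the probability for a given $s\ge1$ is at most $\exp(-(\delta\sqrt{2s}-\sqrt f)_+^2)$. This is nonincreasing in $s$. Bounding the sum by an integral and substituting $y=\delta\sqrt{2s}$ gives
\[
\frac1{\delta^2}\int_0^\infty y\,e^{-(y-\sqrt f)_+^2}\,dy=\frac{f+\sqrt{\pi f}+1}{2\delta^2}\le\frac h{2\delta^2}.
\]
(b) If $s\ge f/\kl(v,u)$ and $\bar Y_{j,s}\le v$, then $s\,\kl(\bar Y_{j,s},q)>f$ for all $q>u$, so $U_j(s)\le u$. It remains to note that $\sum_{s\ge1}e^{-2s(v-\mu_j)^2}\le1/(2(v-\mu_j)^2)$.
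\end{proof}

\begin{theorem}\label{thm:upper}
On every instance, $\Delta$-Verify has the following guarantees.
\begin{enumerate}
\item[(a)] With $\eta=\Delta/2$, for every $T$ and with an absolute implied constant,
\[
R_T\le8h\Bigl(H+\frac2{\Delta^2}\Bigr)+O\Bigl(\frac{K\log(2K\log T)}{\Delta^2}\Bigr).
\]
\item[(b)] For every $\eta\in(0,\Delta/2]$,
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\Lambda(\Delta-\eta)+\frac1{\eta^2}.
\]
Moreover, if $K\ge4$, every $j\notin S_\Delta$ with $W_j<W_{(3)}$ satisfies
\[
\limsup_{T\to\infty}\frac{\E[N_j(\theta)]}{\log T}\le\frac1{D_j(W_{(2)}+\Delta-\eta)}.
\]
\item[(c)] For every $\eta\in(0,\Delta/2]$, the ordinary regret is $o(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $0<\epsilon\le\eta/2$ and let $w=W_{(2)}+\Delta-\eta-\epsilon$, so that $w>W_{(2)}$. Define
\[
Z_j^-=\#\{s<m:L_j(s)\le\mu_j-(\eta-\epsilon)\},\qquad Z_j^+=\#\{s<m:\theta_jU_j(s)>w\}.
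\]
Suppose that $F_\epsilon\cap G_1$ holds. By Lemma \ref{lem:winner}, the leader is in $S_\Delta$ and all agents are confirmed. Also $\beta(\theta)\ge w$. So an agent $j\notin S_\Delta$ is displayed at most $Z_j^+$ times in Phase 3. In Phase 2 it is displayed at most $Z_j^-$ times, and only if it is ranked second or third.

The ranking depends on Phase 1 alone, so it is independent of the variables $Z_j^-$. Phase 1 costs at most $Kn$. Phase 4 contains at most $4$ displays of agents outside $S_\Delta$ in expectation, by Lemmas \ref{lem:events} and \ref{lem:winner}. Applying Lemma \ref{lem:count}(a) to $Z_j^-$, we get
\begin{equation}\label{eq:master}
R_T\le\sum_{j\notin S_\Delta}\Delta_j\E[Z_j^+]+\frac h{(\eta-\epsilon)^2}+Kn+2Km\Bigl(2Ke^{-2n\epsilon^2}+\frac2T\Bigr)+6 .
\end{equation}

(a) Take $\epsilon=\Delta/4$. If $\theta_j=0$, then $Z_j^+=0$. Otherwise apply Lemma \ref{lem:count}(a) with $\delta=(d_j+\Delta/4)/\theta_j$. In both cases $\E[Z_j^+]\le1+8h\theta_j^2/(d_j+\Delta)^2$. By the choice of $n$, the last bracket in \eqref{eq:master} is at most $2/\log T$. The claim follows.

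(b) Keep $\epsilon$ fixed. As $T\to\infty$ we have $n\to\infty$, $n=o(\log T)$ and $m=O(\log T)$. So the last three terms of \eqref{eq:master} are $o(\log T)$. If $w\ge\theta_j$, then $Z_j^+=0$. Otherwise apply Lemma \ref{lem:count}(b) with $u=w/\theta_j$, let $T\to\infty$, and then let $v\downarrow\mu_j$. In both cases $\limsup\E[Z_j^+]/\log T\le1/D_j(w)$. Letting $\epsilon\downarrow0$ gives the first claim. If $2\epsilon<W_{(3)}-W_j$, then $j$ is outside the top three on $F_\epsilon$. The same accounting then gives $\E[N_j(\theta)]\le\E[Z_j^+]+o(\log T)$, and the second claim follows.

(c) The first three phases last $O(\log T)$ rounds, and $\Prb(F_\epsilon\cap G_1)\to1$. By Lemma \ref{lem:winner}, the ordinary regret is at most $(2\epsilon+o(1))T$. This holds for arbitrarily small $\epsilon$.
\end{proof}

By Pinsker's inequality, $\Lambda(\Delta/2)\le2H$. So with $\eta=\Delta/2$, the coefficient in (b) is at most $2H+4/\Delta^2\le(2K+2)/\Delta^2$. It is smaller than the coefficient in \eqref{eq:old} on every instance.

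\subsection{Lower Bounds for the $\Delta$-regret of Truthful Mechanisms}

\begin{definition}
A family of mechanisms, one for each $T$, is \emph{consistent} if $R_T=o(T^a)$ on every instance and for every $a>0$. It is \emph{no-regret} if its ordinary regret is $o(T)$ on every instance.
\end{definition}

$\Delta$-Verify has both properties. The next lemma shows that the prices in one run reveal the allocations in other runs. Let
\[
\Pi_i(b,y)=\#\{t:I_t(b)=i\text{ and }P_t(b)\le y\}.
\]
This count is a function of the history at $b$.

\begin{lemma}\label{lem:price}
In a truthful mechanism, for every $\rho$, every $0\le y\le b_i$ and every $y'\in(y,1]$,
\[
N_i(y,b_{-i})\le\Pi_i(b,y)\le N_i(y',b_{-i}).
\]
\end{lemma}
\begin{proof}
Fix a round $t$. Its allocation and price do not depend on $\rho_i(t)$, so we may assume that $\rho_i(t)=1$. Suppose that some bid of $i$ wins the round. By DSIC, all winning bids pay the same price $p$, and every bid above $p$ wins. By IR, every winning bid is at least $p$. If $y$ wins, then $p\le y$, and $b_i$ wins because $b_i=y$ or $b_i>p$. If $b_i$ wins and $p\le y$, then $y'>p$ wins.
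\end{proof}

We need two standard tools. First, Markov's inequality gives, on any instance,
\begin{equation}\label{eq:markov}
\Prb(N_i\ge T/2)\le\frac{2R_T}{\Delta T}\ \text{ if }i\notin S_\Delta,\qquad
\Prb(N_i<T/2)\le\frac{2R_T}{\Delta T}\ \text{ if }S_\Delta=\{i\}.
\end{equation}
For a consistent family these probabilities are at most $T^{-1+o(1)}$.

Second, let $Q$ be a law on tables under which, given all earlier columns, the entries $\rho_i(t)$ are independent with means $q_{i,t}$. The means may depend on the earlier columns. Let $Q'$ be another such law. The chain rule and the data processing inequality give, for every event $E$,
\begin{equation}\label{eq:com}
\KL(Q\|Q')=\sum_{i,t}\E_Q[\kl(q_{i,t},q'_{i,t})]\ \ge\ \kl(Q(E),Q'(E))\ \ge\ Q(E)\log\frac1{Q'(E)}-\log2 .
\end{equation}
If $q_{i,t}=\mu_i$ whenever $I_t(b)=i$, then the history at $b$ has the same law under $Q$ as under $\Prb_\mu$. In particular, suppose that $\mu$ and $\mu'$ differ only in coordinate $j$, and that $E$ is determined by the history at $b$. Changing only the entries of $j$ that are displayed at $b$ gives
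\begin{equation}\label{eq:com2}
\E_\mu[N_j(b)]\,\kl(\mu_j,\mu_j')\ge\kl(\Prb_\mu(E),\Prb_{\mu'}(E)).
\end{equation}

\begin{theorem}\label{thm:lower}
Consider a consistent family of truthful mechanisms. On every instance and for every $j\notin S_\Delta$,
\[
\liminf_{T\to\infty}\frac{\E[N_j(\theta)]}{\log T}\ge\frac1{D_j(W_{(2)}+2\Delta)},
\qquad\text{and hence}\qquad
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\Lambda(2\Delta).
\]
If the family is also no-regret, both bounds hold with $\Delta$ in place of $2\Delta$.
\end{theorem}
\begin{proof}
Let $\kappa=\Delta$ for the first statement and $\kappa=0$ for the second. Let agent $1$ have welfare $W_{(1)}$, and put $w=W_{(2)}+\kappa+\Delta$. If $w\ge\theta_j$, there is nothing to prove. Otherwise choose $u\in(w/\theta_j,1)$, and obtain $\mu'$ from $\mu$ by setting $\mu_j'=u$. We will find an event $E$, determined by the history at $\theta$, with
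\[
\Prb_\mu(E)\to1,\qquad\Prb_{\mu'}(E)\le T^{-1+o(1)}.
\]
Then \eqref{eq:com2} and the last inequality in \eqref{eq:com} give $\liminf\E[N_j(\theta)]/\log T\ge1/\kl(\mu_j,u)$. Letting $u\downarrow w/\theta_j$ finishes the proof.

\emph{Case 1: $W_1\le W_{(2)}+\kappa$.} In the instance $(\theta,\mu')$ we have $S_\Delta=\{j\}$. By \eqref{eq:markov}, the event $E=\{N_j(\theta)<T/2\}$ has both properties.

\emph{Case 2: $W_1>W_{(2)}+\kappa$.} Choose $y<y'<\theta_1$ with
\[
W_{(2)}+\kappa<y\mu_1<y'\mu_1<u\theta_j-\Delta,
\]
and let $E=\{\Pi_1(\theta,y)\ge T/2\}$. In the instance $((y,\theta_{-1}),\mu)$, agent $1$ exceeds every other agent by more than $\kappa$. Hence $\Prb_\mu(N_1(y,\theta_{-1})\ge T/2)\to1$. This follows from \eqref{eq:markov} if $\kappa=\Delta$, and from the no-regret property if $\kappa=0$. In the instance $((y',\theta_{-1}),\mu')$, agent $1$ is outside $S_\Delta$. Hence $\Prb_{\mu'}(N_1(y',\theta_{-1})\ge T/2)\le T^{-1+o(1)}$. Lemma \ref{lem:price} transfers both estimates to $E$.
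\end{proof}

\begin{remark}
For agents below the top three, Theorems \ref{thm:upper}(b) and \ref{thm:lower} meet as $\eta\downarrow0$ in the no-regret class. Without the no-regret condition, and with $\eta=\Delta/2$, they differ by a factor of at most $32$ whenever $W_{(2)}+2\Delta\le\theta_j/2$. Indeed, \eqref{eq:kl} gives $\kl(p,p+cx)\le2c^2\,\kl(p,p+x)$ for $x>0$, $c\ge1$ and $p+cx\le\frac12$, and here $c\le4$.
\end{remark}

\begin{corollary}\label{cor:worst}
Let $V_K$ be the infimum of $\sup_{\theta,\mu}\limsup_{T}R_T/\log T$ over all consistent, no-regret families of truthful mechanisms for $K$ agents. Then
\[
\lim_{K\to\infty}\frac{V_K}K=c(\Delta):=\max_{0\le w\le1-\Delta}\frac{1-w}{\kl(w,w+\Delta)},
\qquad\text{and}\qquad
\lim_{\Delta\to0}\Delta^2c(\Delta)=\frac8{27}.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:lower} with all valuations $1$ and $\mu=(1,w,\ldots,w)$. This gives $V_K\ge(K-1)c(\Delta)$.

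For the converse, an agent $j\notin S_\Delta$ has $W_j\le1-\Delta$ and $\Delta_j\le1-W_j$. For $0<z\le\Delta$ it also has $D_j(W_{(2)}+z)\ge\kl(W_j,W_j+z)$, because $\kl(p,q)\ge\kl(\theta_jp,\theta_jq)$ by data processing. So Theorem \ref{thm:upper} gives
\[
V_K\le K\max_{0\le w\le1-\Delta}\frac{1-w}{\kl(w,w+\Delta-\eta)}+\frac1{\eta^2}.
\]
Divide by $K$, let $K\to\infty$, and then let $\eta\downarrow0$. The maximum tends to $c(\Delta)$, since the ratio is continuous on the compact set $[0,1-\Delta]\times[0,\Delta/2]$ of pairs $(w,\eta)$.

Finally, \eqref{eq:kl} gives $\Delta^2/\kl(w,w+\Delta)=2\xi(1-\xi)$ for some $\xi\in[w,w+\Delta]$. So $\Delta^2c(\Delta)\to\max_{w\in[0,1]}2w(1-w)^2=8/27$.
\end{proof}

\subsection{The Additive Terms Cannot Be Dropped}

The proofs in this subsection share the following test. Assume that $\Delta\le1/20$, and put $x=\frac12-\frac\Delta4$.

\begin{lemma}\label{lem:test}
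Let $j\ne1$. Let the bids $b$ and the CTRs $\nu$ satisfy $b_1=1$, $b_j=x$, $\nu_1=\nu_j=\frac12$, and $b_k\nu_k\le\frac14$ for all $k\ne1$. Obtain $\nu'$ from $\nu$ by setting $\nu_j'=\frac12+5\Delta$. Let $E=\{\Pi_1(b,\frac12+2\Delta)\ge T/2\}$. In a truthful mechanism, each of $\Prb_\nu(E^c)$ and $\Prb_{\nu'}(E)$ is at most $2R_T/(\Delta T)$, with $R_T$ evaluated on an instance that depends only on $b,\nu,j$ and $\Delta$.
\end{lemma}
\begin{proof}
Regard $b_{-1}$ as the valuations of the other agents. With CTRs $\nu$ and $\theta_1=\frac12+2\Delta$, we have $S_\Delta=\{1\}$. With CTRs $\nu'$ and $\theta_1=\frac12+\frac52\Delta$, we have $W_1=\frac14+\frac54\Delta$ and $W_j\ge\frac14+\frac94\Delta$, so $1\notin S_\Delta$. Now apply Lemma \ref{lem:price} and \eqref{eq:markov}.
\end{proof}

The term $\Delta^{-2}\log T$ in \eqref{eq:new} comes from Phase 2. It may be paid even when the best two agents are tied and all others are far behind, so that $H=O(K)$. The next theorem shows that no truthful mechanism avoids such a term.

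\begin{theorem}\label{thm:third}
Let $C\ge1$, $B\ge0$ and $K\ge300C+2$. Suppose that a family of truthful mechanisms satisfies $\limsup_TR_T/\log T\le CH+B$ on every instance. Then
\[
B\ge\frac1{30000\,C\Delta^2}-2CK .
\]
\end{theorem}
\begin{proof}
The family is consistent. Put $\gamma=\sqrt{75C}\,\Delta$. We may assume that the claimed bound is positive. Then $\gamma\le1/8$ and $\Delta\le1/20$. Let $\mu=(\frac12,\ldots,\frac12)$ and $\theta=(1,\frac12+2\gamma,\frac12,\ldots,\frac12)$. For $j\ge3$, obtain $\theta^j$ from $\theta$ by raising $\theta_j$ to $1$. Agent $2$ is second best at $\theta$ and third best at $\theta^j$. We first show that
\begin{equation}\label{eq:trade}
24\gamma^2\,\E_\mu[N_2(\theta^j)]+75\Delta^2\,\E_\mu[N_j(\theta)]\ge(1-o(1))\log T .
\end{equation}

Obtain $b$ from $\theta$ by setting $b_j=x$. Obtain $\nu$ from $\mu$ by setting $\nu_2=1/(2+8\gamma)$, so that $b_2\nu_2=\frac14$ and $|\nu_2-\frac12|\le2\gamma$. Take $\nu'$ and $E$ from Lemma \ref{lem:test}. Define two laws on tables.
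\begin{itemize}
\item Under $Q$ the means are $\mu$, except that $\rho_2(t)$ has mean $\nu_2$ when $I_t(\theta^j)\ne2$.
\item Under $Q'$ the means are $\nu$, except that $\rho_j(t)$ has mean $\nu_j'$ when $I_t(b)=j$.
\end{itemize}
The history at $\theta^j$ has the same law under $Q$ as under $\Prb_\mu$. The history at $b$ has the same law under $Q'$ as under $\Prb_{\nu'}$. By the chain rule,
\begin{align*}
\KL(Q\|\Prb_\nu)&=\E_\mu[N_2(\theta^j)]\,\kl(\tfrac12,\nu_2)\le12\gamma^2\,\E_\mu[N_2(\theta^j)],\\
\KL(Q\|Q')&=\KL(Q\|\Prb_\nu)+\E_Q[N_j(b)]\,\kl(\tfrac12,\nu_j')\le\KL(Q\|\Prb_\nu)+75\Delta^2\,\E_Q[N_j(b)].
\end{align*}
Both inequalities of Lemma \ref{lem:price}, applied to agent $j$, give
\[
\E_Q[N_j(b)]\le\E_Q[\Pi_j(\theta^j,x)]=\E_\mu[\Pi_j(\theta^j,x)]\le\E_\mu[N_j(\theta)].
\]
By Lemma \ref{lem:test}, $\Prb_\nu(E^c)$ and $Q'(E)$ are at most $T^{-1+o(1)}$. Apply \eqref{eq:com} to $(Q,\Prb_\nu,E^c)$ and to $(Q,Q',E)$, and add. As $Q(E^c)+Q(E)=1$, the two divergences sum to at least $(1-o(1))\log T$. This proves \eqref{eq:trade}.

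On $(\theta,\mu)$ we have $\sum_{j\ge3}\E_\mu[N_j(\theta)]\le4R_T$ and $H\le\frac1{4\Delta^2}+\frac{K-2}{16\gamma^2}$. On $(\theta^j,\mu)$ we have $\E_\mu[N_2(\theta^j)]\le8R_T$ and $H\le2K$. Averaging \eqref{eq:trade} over $j\ge3$ therefore gives
\[
1\le192\gamma^2(2CK+B)+\frac{75C}{K-2}+\frac{75C\Delta^2}{4\gamma^2}+\frac{300B\Delta^2}{K-2}.
\]
Each of the two middle terms is at most $\frac14$, and the last term is at most $B\Delta^2$. So $\frac12\le15000\,C\Delta^2(2CK+B)$.
\end{proof}

The last term of \eqref{eq:new} is the cost of the pilot. The proof below shows why it is needed: a mechanism has to search for the third best agent even on instances where the best two are evident.

\begin{theorem}\label{thm:pilot}
Fix $C\ge1$, and let $K\to\infty$ with $\Delta=K^{-1/2}$ and $T=K^6$. There is no sequence of truthful mechanisms that satisfies, uniformly over all instances,
\[
R_T\le C(H+\Delta^{-2})\log T+o(K/\Delta^2).
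\]
\end{theorem}
\begin{proof}
Suppose that such a sequence exists. Since $H\le K/\Delta^2$, for large $K$ we have $2R_T/(\Delta T)\le T^{-1/2}$ on all instances. Put
\[
\gamma=\sqrt{20000C}\,\Delta,\qquad n_*=\lceil\log T/(1000\Delta^2)\rceil .
\]
Let $\mu=(\frac12,\ldots,\frac12)$ and $\theta=(1,\frac12,\ldots,\frac12)$. For $j,k\ge2$, obtain $\theta^j$ by raising $\theta_j$ to $1$, and $\mu^k$ by raising $\mu_k$ to $\frac12+2\gamma$. The event $E_j=\{\Pi_j(\theta^j,x)\ge n_*\}$ is determined by the history at $\theta^j$.

\emph{Step 1: $E_j$ is likely under $\mu$.} Obtain $b$ from $\theta$ by setting $b_j=x$. Take $\nu=\mu$, and let $\nu'$ and $E$ be as in Lemma \ref{lem:test}. Under $Q'$, let the first $n_*$ entries of $j$ displayed at $b$ have mean $\nu_j'$, and let all other entries have mean $\frac12$. The event $E'=E\cap\{N_j(b)<n_*\}$ satisfies $Q'(E')=\Prb_{\nu'}(E')\le T^{-1/2}$. By \eqref{eq:com},
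\[
\tfrac12\Prb_\mu(E')\log T\le75\Delta^2n_*+\log2 ,
\]
so $\Prb_\mu(E')\le0.15+o(1)$. Also $\Prb_\mu(E^c)\le T^{-1/2}$. By Lemma \ref{lem:price},
\[
\Prb_\mu(E_j)\ge\Prb_\mu(N_j(b)\ge n_*)\ge0.85-o(1).
\]

\emph{Step 2: on average, $E_j$ is unlikely under $\mu^k$.} By Lemma \ref{lem:price}, $E_j$ implies $N_j(\theta)\ge n_*$. On $(\theta,\mu^k)$ we have $H\le\Delta^{-2}+K/\gamma^2$. By Markov's inequality, the average of $\Prb_{\mu^k}(E_j)$ over $j\notin\{1,k\}$ is at most
\[
\frac{4R_T(\theta,\mu^k)}{(K-2)n_*}\le0.2+o(1).
\]

\emph{Step 3: on average, the two probabilities are close.} On $(\theta^j,\mu)$ we have $H\le K$, so $R_T=o(K/\Delta^2)$. Hence the average of $\E_\mu[N_k(\theta^j)]$ over $k\notin\{1,j\}$ is $o(\Delta^{-2})$. By \eqref{eq:com2} and Pinsker's inequality,
\[
2\bigl(\Prb_\mu(E_j)-\Prb_{\mu^k}(E_j)\bigr)^2\le12\gamma^2\,\E_\mu[N_k(\theta^j)].
\]
Average over ordered pairs of distinct $j,k\ge2$. The right side tends to $0$. By Steps 1 and 2 and convexity, the left side is at least $2(0.65)^2-o(1)$. This is a contradiction.
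\end{proof}

\section{Extension to Multi-Slot Auctions}

Now let there be $M<K$ slots, with known observation probabilities $1=\Gamma_1\ge\cdots\ge\Gamma_M>0$. Agent $i$ in slot $r$ is clicked with probability $\Gamma_r\mu_i$, independently across rounds. A click table has one entry for each agent, slot and round. As in \cite{PBPSN}, placing $i$ in slot $r$ adds $\Gamma_r(W_{(r)}-W_i)$ to the $\Delta$-regret if this amount is at least $\Delta$, and adds nothing otherwise.

Truthfulness for multiple slots is derived in \cite{PBPSN} from the weighted VCG scheme, in which slot $r$ is valued by its expected clicks. We use the same valuation, so the utility of slot $r$ at price $p$ per click is $\Gamma_r\mu_i(\theta_i-p)$. In this section, DSIC and IR are therefore required in every round and for every table of earlier clicks, in expectation over the clicks of the current round.

We modify Algorithm \ref{alg:main} as follows.
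\begin{itemize}
\item The top $M$ agents are the leaders, and leaders are never released. ``Top two'' becomes ``top $M+1$'', and ``top three'' becomes ``top $M+2$''. The bar $\beta$ uses the $(M+1)$st highest score. The witnesses of $j$ are the best $M+1$ other agents (all of them if there are fewer), and $j$ itself if it is in the top $M+1$.
\item In Phase 1, the owner of a block takes slot $1$ and the other agents fill the remaining slots by index. In Phases 2 and 3, an owner that is not released takes slot $1$ and the other agents fill the remaining slots by rank. If the owner is released, the leaders fill all slots by rank. Estimates use only the owner's clicks in slot $1$.
\item In Phase 4, agents are sorted by their highest ticket, with ties broken by rank. The first $M$ take the slots in that order.
\item Let $a(y)$ be the value of $\Gamma$ for the slot that $i$ would get in round $t$ with bid $y$, or $0$ if it would get none. A displayed agent pays Myerson's price \cite{Myerson} per click, namely $b_i-\int_0^{b_i}a(y)\,dy/a(b_i)$.
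\end{itemize}

\begin{theorem}\label{thm:multi}
With $\eta=\Delta/2$, this mechanism uses only observed clicks and is DSIC and IR. Its expected $\Delta$-regret is
\[
O\Biggl(\Bigl(\frac M{\Delta^2}+\sum_{j\notin S_\Delta}\frac{\Delta_j\theta_j^2}{\bigl((W_{(M+1)}-W_j)_++\Delta\bigr)^2}\Bigr)\log T+\frac{MK\log(2K\log T)}{\Delta^2}\Biggr),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
\emph{Monotonicity.} Lemma \ref{lem:release} still holds. In part (b), take $g$ to be the $(M+1)$st highest score among the other agents, or $0$ if there is none. For part (c), a change of bid that keeps $i$ a leader does not alter $\beta$, the witnesses, or the sets of the top $M$, $M+1$ and $M+2$ agents.

In its own blocks of Phases 2 and 3, agent $i$ gets slot $1$ unless it is released, and gets nothing if it is released. In another agent's block it gets a slot only as a leader. That slot is determined by the ranking and the owner's status, and it weakly improves with the rank of $i$. Phase 4 is handled as in Lemma \ref{lem:mono}. So $a$ is nondecreasing.

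\emph{Observability.} Let $b'$ be obtained by lowering $b_i$. For Phases 2 and 3, the proof of Lemma \ref{lem:obs} applies unchanged. For Phase 4, consider an agent $j$ released in Phase 3 at $b$.

If $j\ne i$, the best $M$ agents other than $i$ are in the top $M+1$ at both $b$ and $b'$. They are confirmed, and at $b'$ they hold bonus tickets of value at least $\beta(b)\ge b_jU_j(m)$. Either $j$ is one of them or they all outrank $j$. If $j=i$, then $i$ is released at $b'$. So the $M$ leaders at $b'$ outrank $i$ and hold bonus tickets at least as large as its ordinary ticket.

In each case, discarding the ordinary ticket of $j$ does not affect the first $M$ places at $b'$. Hence $a$ is known on $[0,b_i]$.

\emph{Incentives.} The utility of bid $b_i$ is $\mu_i\bigl[(\theta_i-b_i)a(b_i)+\int_0^{b_i}a(y)\,dy\bigr]$. Since $a$ is nondecreasing, this is maximal and nonnegative at $b_i=\theta_i$.

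\emph{Regret.} Lemmas \ref{lem:events} and \ref{lem:count} apply because $\Gamma_1=1$. On $G_1\cap G_2$, the highest ticket of each agent $j$ lies in $[W_j,W_j+\Delta)$. So the agent in slot $r$ in Phase 4 has welfare greater than $W_{(r)}-\Delta$. Phase 4 thus costs at most $4M$ in expectation.

On $F_{\Delta/4}\cap G_1$, an agent placed in slot $r$ by rank in Phase 2 or 3 has rank at most $r$. Its welfare is at least $W_{(r)}-\Delta/2$, so it costs nothing. The only remaining cost is $\Delta_j$ for each round in which an owner $j\notin S_\Delta$ is not released. The top $M+2$ agents account for at most $2m(M+2)$ such rounds.

Every other agent $j$ is released at once in Phase 2. In Phase 3 its witnesses are confirmed, and $\beta(\theta)\ge\max\{W_{(M+1)},W_j\}+\Delta/4$. By Lemma \ref{lem:count}(a), its expected number of such rounds on this event is at most
\[
1+\frac{8h\theta_j^2}{\bigl((W_{(M+1)}-W_j)_++\Delta\bigr)^2}.
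\]
Finally, Phase 1 costs at most $MKn$. Outside $F_{\Delta/4}\cap G_1$, Phases 2 and 3 contribute at most $2MKm\cdot2/\log T$ in expectation. Adding these terms gives the bound.
\end{proof}

\section{Conclusion}

In a deterministic truthful mechanism, the exploration that an ad needs is set by its distance from the runner-up. $\Delta$-Verify achieves this rate at the additional cost of a pilot and of lower bound tests on the top three agents, and we have shown that neither additive term can be dropped. Among consistent no-regret mechanisms, the constants are sharp for agents below the top three, and in the worst case as $K\to\infty$.

Three questions remain open. We have not determined the exact constants for the second and third best agents. Our bounds on the cost of the pilot differ by the factor $\log(2K\log T)$. For multiple slots we have proved only an upper bound.

\end{document}
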